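# Tracking Shifts of Arbitrary Structure in Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lipschitz contextual bandits on $[0,1]^d$, $L$ shifts can cost dynamic regret $L^{\frac1{2+d}}T^{\frac{1+d}{2+d}}$, since each may force the learner to start over. Yet a shift is often much simpler than the rewards it acts on, even when it changes the best arm everywhere. We determine the price of adapting to such structure, whatever form it takes.

We turn any online regression method, with unknown cumulative error $\mathcal E$, into a policy with regret
$$\tilde O\Big(\sqrt{T\mathcal E}+T^{\frac{1+d}{2+d}}+\min\{\sqrt{LT},\,V^{1/3}T^{2/3}\}\Big),$$
without knowledge of $L$ or of the variation $V$. The overhead is the stationary rate plus the *non-contextual* cost of the shifts. As a result, every notion of change expressible as a description length can be adapted to, and the cost of shifts depends on their own dimension rather than on $d$.

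Matching lower bounds show that the exact price of this adaptivity is a nonparametric *testing* rate. Finally, we show that no policy adapts to both description length and experienced significant shifts, although each can be adapted to alone.

## 1 Introduction

Suk and Kpotufe (2023), henceforth SK, found the minimax dynamic regret of Lipschitz contextual bandits and attained it adaptively. Their bound counts only *experienced significant shifts*, which are severe changes of the best arm at observed contexts. They close by asking for more optimistic notions of change, and whether a unified notion can be adapted to. Their example is a change confined to one region. We take up the question for changes of arbitrary form.

Suppose that patients' responses to each treatment depend on their profiles in a complicated way, and that from time to time one treatment becomes uniformly more effective. Such a shift can reverse the best arm at every context, so it is significant. But it is described by one number, and there is no need to relearn a function of $d$ variables. The same holds when the reward landscape is translated, or recalibrated, or perturbed along a few coordinates.

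Online regression adapts to all such structures at once, by aggregation. If the regression error $\mathcal E$ is known, the reduction of Foster and Rakhlin (2020) gives bandit regret $\sqrt{KT\mathcal E}$ with $K$ arms. But knowing $\mathcal E$ amounts to knowing how much the environment changes. Removing this knowledge is the model selection problem of Foster et al. (2020b), which has no general solution (Marinov and Zimmert, 2021).

We show that in the nonparametric setting the problem has a precise answer. The reason is that a forecast of a Lipschitz function can be *tested* with far less data than is needed to *produce* one.

- **A reduction that needs no error bound.** One algorithm attains the tuned rate $\sqrt{KT\mathcal E}$ for every forecaster, up to logarithms and an additive testing term (Theorem 3). That term is at most the stationary rate plus the non-contextual cost of the shifts (Corollary 4).
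- **Faster adaptive rates.** If the shifts have dimension $d'\le d$, the regret is $\tilde O(T^{\frac{1+d}{2+d}}+L^{\frac1{2+d'}}T^{\frac{1+d'}{2+d'}})$, with $L$, $d'$ and the type of shift unknown (Corollary 5).
- **The exact price.** The testing term cannot be improved (Theorem 1 and Corollary 6).
- **No common refinement.** No adaptable notion of change improves on both our notion and that of SK (Theorem 7).

### 1.1 Other Related Work

**Non-Stationary Bandits.** Adaptive methods detect change through randomly scheduled exploration and then restart (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021; Suk and Kpotufe, 2022). Zhang (2026) obtains optimal switching regret against oblivious adversaries with an unknown number of switches. These guarantees charge a full relearning to each change that they count. Our outer loop has the same form as Zhang's: a fair coin separates learning from testing, and a test doubles an exploration parameter. Lazzaretto et al. (2026) exploit an invariant part of a linear model, learned from offline data. Describing a change as a simple transformation of a complex function is familiar from transfer learning (Du et al., 2017).

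**Model Selection.** Corralling gives regret $R+T\mathcal E/R$ for a chosen budget $R$ (Agarwal et al., 2017; Marinov and Zimmert, 2021). Foster et al. (2020a) adapt to misspecification, given a bound on the regret of the regression oracle. Krishnamurthy et al. (2024) obtain costless selection in stationary problems whose model classes grow gradually and have diminishing returns. Closest in spirit is Foster et al. (2019). For nested stationary linear models with well-conditioned features, they use the fact that misspecification is cheaper to estimate than the model itself (Kong and Valiant, 2018). We test an arbitrary time-varying forecast against time-varying rewards, on a budget too small for uniform exploration.

**Nonparametric Testing.** Our statistic descends from the $\chi^2$ tests of Ingster (see Ingster and Suslina, 2003) and the collision tests of Goldreich and Ron (2000). Our lower bounds combine three known ideas: a safe arm facing random competitors (Marinov and Zimmert, 2021), soft covering (Wyner, 1975), and moment matching (Lepski et al., 1999; Juditsky and Nemirovski, 2002).

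## 2 Problem Formulation

### 2.1 Bandits with Changing Rewards

There are $K\ge2$ arms, $T\ge 2$ rounds, and a context space $\mathcal X=[0,1]^d$ with $d\ge1$. The pairs $(X_t,Y_t)\in\mathcal X\times[0,1]^K$ are independent, with laws fixed in advance. Write $\mu_t$ for the law of $X_t$ and $f_t^a(x)=\mathbb E[Y_t^a\mid X_t=x]$. A policy sees $X_t$, plays an arm $\pi_t$, and observes $Y_t^{\pi_t}$. Its **dynamic regret** is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_af_t^a(X_t)-f_t^{\pi_t}(X_t)\Big).$$

**Definition 1 (Shifts and Variation).** The integer $L\in[1,T]$ is an upper bound on the number of rounds with $f_t\ne f_{t-1}$. For $p=1,2$, let
$$V_p=\sum_{t=2}^T\big\|\max_a|f_t^a-f_{t-1}^a|\big\|_{L^p(dx)}.$$

### 2.2 Nonparametric Assumptions

We use the assumptions of SK. The algorithm does not know $c_0$ or $C_0$.

**Assumption 1 (Strong Density).** Every $\mu_t$ has a Lebesgue density with values in $[c_0,C_0]$, where $c_0>0$.

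**Assumption 2 (Lipschitz Rewards).** $|f_t^a(x)-f_t^a(x')|\le\|x-x'\|_\infty$ for all $t,a,x,x'$.

We have $V_1\le V_2\le T$. Also, $V_1$ is at most $2/c_0$ times the total variation $V_T$ used by SK (Appendix A).

**Notation.** $R_*=T^{\frac{1+d}{2+d}}$ is the stationary minimax rate. For $r\in\{1,\frac12,\frac14,\dots\}$, $\mathcal T_r$ is the partition of $\mathcal X$ into cubes of side $r$, called bins. The symbols $\lesssim$ and $\tilde O$ hide powers of $\log T$ and constants depending on $K,d,c_0,C_0$.

### 2.3 Online Regression

**Definition 2 (Forecaster).** Each round is declared a *learning round* or an *audit round* by a fresh fair coin. Before round $t$ and its coin toss, a **forecaster** outputs a measurable $\hat f_t:\mathcal X\to[0,1]^K$. This may depend only on $t$ and on the data $(s,X_s,\pi_s,Y_s^{\pi_s})$ of earlier learning rounds. Its **error** in the given environment is
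$$\mathcal E=\sup_\pi\ \mathbb E\sum_{t\text{ learning}}\big(\hat f_t^{\pi_t}(X_t)-f_t^{\pi_t}(X_t)\big)^2 ,$$
where the supremum is over policies, which may see the coins tossed so far.

We assume nothing else about the forecaster. Its forecasts need not be smooth in $x$ or stable in $t$.

## 3 Results Overview

### 3.1 Lower Bounds on the Price of Adaptation

Table 1 illustrates the results on the simplest structured shift, $f_t^a(x)=f_0^a(x)+c_t^a$. For $d=1$ and $L=\sqrt T$, its first two rows are $T^{5/6}$, while the minimax rate is $T^{3/4}$.

| Procedure | Needs $L$ | Dynamic regret |
|---|---|---|
| CMETA (SK) | no | $L^{\frac1{2+d}}R_*$ |
| Regression reduction, tuned for $R_*$ | no | $R_*+LT^{\frac1{2+d}}$ |
| Regression reduction, tuned for $L$ | yes | $R_*+\sqrt{LT}$ |
| **AIGW (this work)** | **no** | $R_*+\sqrt{LT}$ |
| Minimax lower bound | | $R_*+\sqrt{LT}$ |

*Table 1: Guarantees up to logarithms for Lipschitz $f_0$ and offsets that change $L$ times. Rows two and three follow from Proposition 2 with $\mathcal C\lesssim T^{\frac d{2+d}}+L$.*

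We first ask what is impossible. A policy with regret at most $R$ on the simplest environments has limited room to explore. What it can overlook is measured by
$$\Psi_{R,L}=\max\Big\{L,\ \big(LT^{2+d}/R\big)^{\frac1{3+d}}\Big\}.$$

**Theorem 1 (Lower Bound).** Let $K=2$. There are $c,C>0$ depending only on $d$ such that the following holds whenever $R\ge1$ and $CR\le G\le\Psi_{R,L}$. There exist an environment $E_0$ with constant mean rewards and a family $\mathcal P$ of Lipschitz environments with at most $L$ shifts, all with uniform contexts, such that
$$\log|\mathcal P|\le C(RG/T+\log T),$$
and every policy with regret at most $R$ in $E_0$ has regret at least $cG$ in some member of $\mathcal P$.

So a known family of log-size $k\ge C'\log T$ can force regret of order $\min\{Tk/R,\Psi_{R,L}\}$, whenever this exceeds a constant multiple of $R$. The first term is the corralling rate. Our upper bound shows that the damage does stop at the second.

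### 3.2 A General Parametrization: Experienced Description Length

**Definition 3.** A **code** is a countable set of sequences $g=(g_t)_{t\le T}$ of measurable maps $\mathcal X\to[0,1]^K$, with positive weights satisfying $\sum_gw(g)\le1$. The **experienced description length** of an environment is
$$\mathcal C=\mathbb E\,\inf_g\Big\{2\log\frac1{w(g)}+\sum_{t=1}^T\|g_t(X_t)-f_t(X_t)\|_\infty^2\Big\}.$$

This is an index of resolvability in the sense of Barron and Cover (1991), evaluated only at the observed pairs $(t,X_t)$. A code specifies which changes are cheap. There is no need to choose among codes $w_1,w_2,\dots$, since the mixture $\sum_jw_j/(2j^2)$ is within $2\log(2j^2)$ of the $j$-th.

The following facts are standard, and they set the benchmark.

**Proposition 2 (Tuned Benchmark).** Every code has a forecaster with $\mathcal E\le\mathcal C$ in every environment. For every forecaster and $\epsilon>0$, there is a policy with $\mathrm{Reg}\le4\epsilon T+K\mathcal E/\epsilon$ in every environment. In particular, knowing $\mathcal C$ gives regret $4\sqrt{KT\mathcal C}$.

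### 3.3 Main Results: Adaptive Upper Bounds

The main theorem needs only a crude description of the environment.

**Definition 4 (Tiling).** An **$(r,\delta)$-tiling** splits $\{1,\dots,T\}$ into intervals, separately for each bin $B\in\mathcal T_r$. On each resulting *tile* $I\times B$, every map $(t,x)\mapsto f_t^a(x)$ must vary by at most $\delta$. With $N$ the total number of tiles, set
$$\Psi_R=\inf_{\text{tilings}}\Big\{\delta T+K^2Nr^d+\big(K^4NT^2/R\big)^{1/3}\Big\}.\tag{1}$$

Learning each tile separately would cost $\delta T+\sqrt{KNT}$. In (1), $N$ enters through a cube root, and it may be much larger than $T$.

**Theorem 3.** Suppose Assumption 1 holds and $R\ge(KT)^{3/5}$. For every forecaster and every environment, AIGW (Algorithm 1) with budget $R$ satisfies
$$\mathrm{Reg}\le C\log^{15}(T)\Big(R+\sqrt{KT\mathcal E}+\min\Big\{\frac{KT\mathcal E}R,\ \Psi_R\Big\}\Big),$$
where $C$ depends only on $c_0,C_0$. Under Assumption 2, $\Psi_R\lesssim\Psi_{R,L}$.

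The algorithm is given neither $\mathcal E$ nor a tiling. For $K=2$, the minimum matches Theorem 1 for every admissible $R$, simultaneously over all $L$ and all description lengths. The corollaries below use both assumptions.

**Corollary 4 (Adapting to Any Forecaster or Code).** With $R=\max\{R_*,(KT)^{3/5}\}$,
$$\mathrm{Reg}\lesssim\sqrt{T\mathcal E}+R_*+\min\big\{\sqrt{LT},\ V_1^{1/3}T^{2/3}\big\}.$$
For any code, the forecaster of Proposition 2 gives the same bound with $\mathcal C$ in place of $\mathcal E$.

The last two terms are already unavoidable in any model that includes the stationary Lipschitz problems and the non-contextual problems with the same shift and variation budgets. For such models, adaptation costs only logarithms.

To make this concrete, let $\mathcal L$ be the set of 1-Lipschitz maps $\mathcal X\to[0,1]^K$. A **change model of dimension $d'$** is a family $\Phi$ of transformations from $\mathcal L$ to measurable maps $\mathcal X\to[0,1]^K$, with two properties:

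- Each $\phi\in\Phi$ is non-expansive in the sup norm.
- In the metric $\sup_{f\in\mathcal L}\|\phi f-\phi'f\|_\infty$, the family has $\delta$-covers of log-size $O(\delta^{-d'}\log(2/\delta))$ for $\delta\le1$.

An environment *follows* $\Phi$ if $f_t=\phi_tf_0$ for some $f_0\in\mathcal L$ and $\phi_t\in\Phi$. Constant offsets and affine motions of the context have dimension 0. Lipschitz recalibrations of each arm's mean have dimension 1. Lipschitz offsets that depend on any $d'$ coordinates have dimension $d'$. (Offset rewards are clipped to $[0,1]$.)

**Corollary 5 (Adapting to the Dimension of the Changes).** For any countable list of change models there is one policy with the following guarantee. If the environment follows a listed model of dimension $d'\le d$, then
$$\mathrm{Reg}\lesssim R_*+\min\Big\{L^{\frac1{2+d'}}T^{\frac{1+d'}{2+d'}},\ V_2^{\frac1{3+d'}}T^{\frac{2+d'}{3+d'}}\Big\}.$$
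The constant also depends on the model and its place in the list.

**Remark 1.** For the offset models, both rates are minimax up to logarithms. These models contain all stationary Lipschitz problems in dimension $d$. They also contain the hard instances of SK (Theorem 1) in dimension $d'$, or those of Besbes et al. (2014) when $d'=0$. The variation of those instances is controlled in the sup norm, and hence in $V_2$.

**Corollary 6 (The Price Is the Testing Rate).** Fix $L$, and let
$$A_*=\max\big\{L,\ L^{\frac1{4+d}}T^{\frac{2+d}{4+d}}\big\}.$$
For every code, some policy has $\mathrm{Reg}\lesssim\sqrt{T\mathcal C}+A_*$ on all Lipschitz environments with at most $L$ shifts.

Conversely, let $K=2$, $\alpha\ge1$ and $A\ge0$. Suppose every code admits a policy with $\mathrm{Reg}\le\alpha(\sqrt{T\mathcal C}+A)$ on these environments. Then $A+\sqrt{T\log T}\ge cA_*/\alpha^3$, where $c>0$ depends only on $d$.

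For $L=1$, the ratio $A_*/T=T^{-2/(4+d)}$ is Ingster's rate for testing a Lipschitz function in $L^2$. The rate for estimating one is the slower $T^{-1/(2+d)}$.

### 3.4 Significant Shifts and Description Length Cannot Be Unified

The notion of SK ignores complicated changes that preserve the best arm. Description length discounts simple changes that reverse it. One might hope for the better of the two bounds.

**Theorem 7.** Let $K=2$ and $\eta\in(0,1)$. There are $c,C>0$ depending only on $d,\eta$ such that the following holds for $T\ge C$. Let $G=L^{\frac1{2+d}}R_*T^{-\eta}$ and $1\le R\le G/C$. Consider Lipschitz environments with uniform contexts and at most $L$ shifts. There is a family $\mathcal P$ of these, with $\log|\mathcal P|\le C(RG/T+\log T)$, such that any policy with regret at most $R$ whenever arm 1 is best at all times and contexts has regret at least $cG$ in some member of $\mathcal P$.

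For example, take $L=\lceil T^{\frac d{2+d}}\rceil$ and $R=R_*T^\eta$ with $\eta$ small, and put $\Lambda=L^{\frac1{2+d}}$. An environment with a fixed best arm has no significant shift. So every policy with the guarantee of SK has worst-case regret at least $c\Lambda R_*T^{-\eta}$ on $\mathcal P$. Corollary 4, with the uniform code on $\mathcal P$, gives $\tilde O(\sqrt\Lambda R_*)$. The gap is polynomial in $T$.

## 4 Algorithm

**Epochs.** The algorithm runs in epochs $k=0,1,\dots$ with exploration level $\epsilon=\epsilon_k=2^kR/T$. An epoch ends when a test finds the forecasts too inaccurate for that level. The forecaster itself is never restarted.

**Learning Rounds.** Let $\hat a_t(x)$ be the first maximizer of $\hat f_t^a(x)$. Let $\gamma_t^a(x)=\max_{a'}\hat f_t^{a'}(x)-\hat f_t^a(x)$ be the forecast gap. Learning rounds use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020):
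$$p_t(a\mid x)=\frac{\epsilon}{K(\epsilon+\gamma_t^a(x))}\quad\text{for }a\ne\hat a_t(x),\tag{2}$$
with the remaining mass on $\hat a_t(x)$. The right side of (2) is thus a lower bound on $p_t(a\mid x)$ for every arm.

**Tests.** Let $\mathcal S$ be the set of powers of two in $[T^{-2},T]$, and $J=|\mathcal S|$. A **test** is a quadruple $(\Delta,h,r,n)\in\mathcal S^4$ with $\Delta,h,r\le1$ and $n\ge2r^d$. Its entries are a gap level, an error size, a bin width and a chunk volume. Let $M\asymp\log^4T$ be the number of tests, and put $\kappa=KM$.

**Chunks.** Fix an epoch and a test. For an audit round $t$, an arm $a$, a bin $B\in\mathcal T_r$ and an integer $v\ge0$, define the *slice*
$$\big\{x\in B:\ \gamma_t^a(x)\le\Delta,\ \ \lfloor4\hat f_t^a(x)/h\rfloor=v\big\}.$$
The *clock* $c_t(a,B,v)$ is the total Lebesgue volume of these slices over the earlier audit rounds of the epoch. A triple $(t,x,a)$ with $x$ in the slice receives the label $(a,B,v,\lfloor c_t(a,B,v)/n\rfloor)$. A **chunk** is the set of triples sharing a label.

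Each label is **selected** with probability $q=\min\{1,\epsilon/\Delta\}$, independently across labels, tests and epochs.

**The Statistic.** Selected chunks record residuals $z_{Q,1},z_{Q,2},\dots$. A test raises an **alarm** when
$$Z:=\frac{\kappa^2}n\sum_{Q}\sum_{j<j'}z_{Q,j}z_{Q,j'}\ >\ \zeta:=\epsilon^2T+\kappa M\big(1+\sqrt{qKT/n}\big).\tag{3}$$

> **Algorithm 1: Audited Inverse Gap Weighting (AIGW)**
>
> **Input:** horizon $T$, budget $R$, a forecaster. Set $\epsilon=R/T$.
>
> For $t=1,\dots,T$:
> 1. Obtain $\hat f_t$, observe $X_t$, and toss a fair coin.
> 2. *Learning round.* Play $\pi_t\sim p_t(\cdot\mid X_t)$ and pass the data to the forecaster.
> 3. *Audit round.* Draw a test $i_t$ and an arm $a_t$ independently and uniformly. If $(t,X_t,a_t)$ lies in a selected chunk of test $i_t$, play $a_t$ and record $Y_t^{a_t}-\hat f_t^{a_t}(X_t)$ in that chunk. Otherwise play $\hat a_t(X_t)$.
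> 4. If $\epsilon<1$ and some test raises an alarm, start a new epoch: double $\epsilon$ and reset all clocks, selections and records.

## 5 Key Technical Ideas

This section is informal. The proofs are in the appendices.

**• Regret Is Witnessed by Forecast Error.** Whichever arm is played, its regret is at most twice its forecast gap plus twice the *excess error*
$$u_t(x)=\max_a\big(|e_t^a(x)|-\gamma_t^a(x)\big)_+,\qquad\text{where }e_t^a=f_t^a-\hat f_t^a.$$
So an arm with forecast gap $\Delta$ matters only through errors larger than $\Delta$. We can afford to audit it at rate $q=\epsilon/\Delta$.

**• Testing Needs Only Collisions.** Two residuals in one chunk are correlated if the forecast is biased there. No single chunk need reveal this, and most chunks may contain no observation at all. A total excess error $\Gamma$ at scale $\Delta$ gives $Z$ a mean of about $q\Delta\Gamma=\epsilon\Gamma$. Chunks must fit inside tiles, so $n\approx\Gamma/(\Delta N)$, and the noise is $\sqrt{qT/n}\approx\sqrt{\epsilon TN/\Gamma}$. The signal wins once $\Gamma^3\gg NT/\epsilon$. This is the cube root in (1).

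**• Alarms Are Paid For by the Forecaster.** Chunks have volume $O(n)$ and are audited at no more than the rate (2), up to constants. Hence the mean of $Z$ is $O(K\mathcal E)$, whatever the environment. Doubling therefore stops near $\epsilon^2T\approx K\mathcal E$, which is the tuned level. Cutting chunks by forecast value and by volume is what makes both this argument and the previous one work for irregular forecasts.

**• Short Descriptions Can Hide.** A policy with budget $R$ pulls an arm with gap $\Delta$ about $R/\Delta$ times, and gains about $R\Delta$ nats of information. To such a policy, a random family of $e^{O(R\Delta)}$ bump patterns looks like the family of all bump patterns. So no policy can do better than test against the whole Lipschitz class.

## 6 Conclusion

In Lipschitz contextual bandits, any structure that online regression can exploit can also be exploited without tuning, and the price is a testing rate. Notions based only on the best arm are of a different kind, and the two cannot be merged in general.

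Some questions remain. Our tightness results treat $K$ as fixed and require $R\ge(KT)^{3/5}$. We have not optimized the logarithms or the cost of computing slice volumes. The analysis uses independent contexts with bounded densities. Finally, Theorem 7 leaves open which particular codes are compatible with significant shifts.

## A Useful Lemmas

**Lemma 8.** At every round and context, omitting both from the notation, every arm $a$ satisfies
$$\max_{a'}f^{a'}-f^a\le2\gamma^a+2u.$$
Moreover,
$$\sum_ap(a)\gamma^a\le\epsilon\qquad\text{and}\qquad u\le\epsilon+\frac K{4\epsilon}\sum_ap(a)(e^a)^2.$$

*Proof.* For any $a'$, we have $f^{a'}-f^a=(e^{a'}-\gamma^{a'})+(-e^a-\gamma^a)+2\gamma^a\le2u+2\gamma^a$. The second claim is immediate from (2). For the third, $|e^a|\le(\epsilon+\gamma^a)+\frac{(e^a)^2}{4(\epsilon+\gamma^a)}$, and $\frac1{\epsilon+\gamma^a}\le Kp(a)/\epsilon$. ∎

**Lemma 9.** Under Assumption 2, for each $\delta\in(0,1]$ there is an $(r,\delta)$-tiling with $r>\delta/8$ and $Nr^d\le L_\delta:=1+\min\{L,2V_1/\delta\}$. Consequently,
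$$\Psi_R\lesssim\delta T+L_\delta+\big(L_\delta\,\delta^{-d}T^2/R\big)^{1/3}.\tag{4}$$

*Proof.* Take the power of two $r\in(\delta/8,\delta/4]$. Cutting at the shifts gives $Nr^d\le1+L$.

For the other bound, put $v_t(B)=r^{-d}\int_B\max_a|f_t^a-f_{t-1}^a|\,dx$. In bin $B$, group the rounds $t$ by the value of $\lfloor(2/\delta)\sum_{2\le s\le t}v_s(B)\rfloor$. Within a group, the averages of $f_t^a$ over $B$ differ by at most $\delta/2$, and each $f_t^a$ is within $\delta/4$ of its average. So this is an $(r,\delta)$-tiling. Bin $B$ has at most $1+(2/\delta)\sum_tv_t(B)$ groups. Summing over $B$ gives the claim. ∎

Taking $\delta=(L/(RT))^{1/(3+d)}$ in (4) gives $\Psi_R\lesssim\Psi_{R,L}$, the last claim of Theorem 3.

To compare $V_1$ with $V_T$, let $P_t$ be the conditional law of $Y_t$ given $X_t$, so that $V_T=\sum_t\|\mu_tP_t-\mu_{t-1}P_{t-1}\|_{\rm TV}$. By the triangle inequality,
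$$\int\max_a|f_t^a-f_{t-1}^a|\,d\mu_t\le\|\mu_tP_t-\mu_tP_{t-1}\|_{\rm TV}\le2\|\mu_tP_t-\mu_{t-1}P_{t-1}\|_{\rm TV}.$$
Hence $c_0V_1\le2V_T$.

## B Proof of the Tuned Benchmark (Proposition 2)

We use the weighted average forecaster (Kivinen and Warmuth, 1999). Let $\hat f_t$ average the $g_t$ with weights proportional to
$$w(g)\exp\Big(-\tfrac12\sum_{s<t\text{ learning}}\big(g_s^{\pi_s}(X_s)-Y_s^{\pi_s}\big)^2\Big).$$
For $y\in[0,1]$, the map $z\mapsto e^{-(z-y)^2/2}$ is concave on $[0,1]$. So a learning round multiplies the total weight by at most $\exp(-\frac12(\hat f_t^{\pi_t}(X_t)-Y_t^{\pi_t})^2)$. It follows that the forecaster's cumulative square loss exceeds that of any $g$ by at most $2\log(1/w(g))$.

Take expectations given all the contexts. The noise variances cancel, so the forecaster's conditional error is at most $2\log(1/w(g))+\sum_t\|g_t(X_t)-f_t(X_t)\|_\infty^2$. Minimizing over $g$ and averaging gives $\mathcal E\le\mathcal C$.

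For the second claim, play (2) in learning rounds and $\hat a_t(X_t)$ otherwise. The coins are fair, so $\mathbb E\sum_t\sum_ap_t(a\mid X_t)e_t^a(X_t)^2\le2\mathcal E$. Lemma 8 then gives the bound. ∎

## C Proof of the AIGW Regret Bound (Theorem 3)

In this appendix, constants depend only on $c_0$ and $C_0$. We may assume that $R<T$ and that $T$ exceeds a constant, since otherwise the bound is trivial. In particular, $M\ge28J$.

### C.1 Freezing an Epoch

Fix $k$ and write $\epsilon=\epsilon_k$. Let $P_k$ be the probability that epoch $k$ is reached, and let $t_0$ be its first round. The **frozen run** uses the same randomness as the true run but ignores all alarms in epoch $k$. The two runs agree until epoch $k$ ends. Sections C.1–C.4 concern the frozen run, on the event that epoch $k$ is reached.

Let $\mathcal F$ be generated by the history before $t_0$, all the coins, and the data of all learning rounds. From $t_0$ on, learning rounds do not depend on audit data. Therefore:

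- All forecasts and all chunks of epoch $k$ are $\mathcal F$-measurable.
- Given $\mathcal F$, the variables $(X_t,Y_t)$, $i_t$ and $a_t$ of audit rounds $t\ge t_0$, and the selections of epoch $k$, are independent and have their original laws.

Below, round indices range over the audit rounds from $t_0$ on. On triples $(t,x,a)$, let $\nu$ be counting measure in $t$ and $a$, and $\mu_t$ in $x$. Define $\mathrm{vol}$ in the same way with Lebesgue measure in $x$. Put
$$\mathrm{Err}=\int p\,e^2\,d\nu,\qquad\Gamma(t)=\sum_{s\le t}\int u_s\,d\mu_s.$$
Both are $\mathcal F$-measurable. Set them to zero if epoch $k$ is not reached.

The quantity $\int\sum_ap_t(a\mid x)e_t^a(x)^2d\mu_t$ is determined before the coin of round $t$ is tossed. So its sums over audit rounds and over learning rounds have the same expectation. The frozen run is itself a policy, so
$$\mathbb E\,\mathrm{Err}\le\mathcal E.\tag{5}$$

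### C.2 Decomposing the Statistic

Fix a test $i=(\Delta,h,r,n)$. For a chunk $Q$, let $\nu_t(Q)$ be the part of $\nu(Q)$ that comes from round $t$. A clock advances by at most $r^d\le n/2$ per round, so
$$\nu_t(Q)\le C_0r^d,\qquad\mathrm{vol}(Q)\le2n,\qquad\nu(Q)\le2C_0n,\qquad\sum_Q\nu(Q)\le KT.\tag{6}$$

Let $\sigma_Q$ indicate that $Q$ is selected. For every chunk, define
$$\xi_{t,Q}=\kappa\,\mathbf 1\{i_t=i,\ (t,X_t,a_t)\in Q\}\big(Y_t^{a_t}-\hat f_t^{a_t}(X_t)\big).$$
Its conditional mean $m_{t,Q}$ is the contribution of round $t$ to $\int_Qe\,d\nu$.

Given $\mathcal F$ and $\sigma$, view $\xi_t$, $m_t$ and $\eta_t=\xi_t-m_t$ as vectors indexed by the selected chunks. The $\eta_t$ are independent and centered. At most one coordinate of $\xi_t$ is nonzero, so every fixed vector $w$ satisfies
$$\mathbb E\big[\langle\eta_t,w\rangle^2\mid\mathcal F,\sigma\big]\le\kappa\sum_Q\sigma_Q\,\nu_t(Q)\,w_Q^2.\tag{7}$$

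After round $t$, the statistic (3) equals $Z_t=\frac1n\sum_{s<s'\le t}\langle\xi_s,\xi_{s'}\rangle$. Split it as $Z_t^0+Z_t^1+Z_t^2$, where
$$Z_t^0=\frac1n\sum_{s<s'\le t}\langle m_s,m_{s'}\rangle,\qquad Z_t^1=\frac1n\sum_{s\le t}\Big\langle\eta_s,\sum_{s'\le t,\,s'\ne s}m_{s'}\Big\rangle,\qquad Z_t^2=\frac1n\sum_{s<s'\le t}\langle\eta_s,\eta_{s'}\rangle.$$
The process $Z^2$ is a martingale, and its pair terms are uncorrelated. Applying (7) twice, averaging over $\sigma$, and using (6), we get
$$\mathbb E\big[(Z_t^2)^2\mid\mathcal F\big]\le\frac{\kappa^2q}{2n^2}\sum_Q\nu(Q)^2\le C_0\kappa^2\,\frac{qKT}n.\tag{8}$$

### C.3 An Alarm Implies Large Regression Error

**Lemma 10.** $\displaystyle\mathbb P(\text{some alarm}\mid\mathcal F)\le\frac18+\frac{6C_0\kappa\,\mathrm{Err}}{\epsilon^2T}$.

*Proof.* Fix a test. Let $\bar m_Q=\int_Q|e|\,d\nu\le2C_0n$ and $\bar A=\frac1n\sum_Q\sigma_Q\bar m_Q^2$. Then $Z_t^0\le\bar A/2$ for all $t$.

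Given $\mathcal F$ and $\sigma$, the summands of $Z_t^1$ are independent, centered and bounded by $4C_0\kappa$. By (6) and (7), their total variance is at most $2C_0\kappa\bar A$. Bernstein's inequality gives
$$\mathbb P\big(Z_t^1>\bar A+\kappa M\mid\mathcal F,\sigma\big)\le e^{-M/(7C_0)}.$$
By (8) and Doob's maximal inequality,
$$\mathbb P\Big(\max_tZ_t^2>\kappa M\sqrt{qKT/n}\ \Big|\ \mathcal F\Big)\le C_0/M^2.$$
Over all tests and rounds, these events have total probability at most $TMe^{-M/(7C_0)}+C_0/M\le1/8$. Outside them, an alarm requires $\frac32\bar A>\epsilon^2T$ for the test that raises it.

On every chunk, $\gamma\le\Delta$, and so $p\ge q/(2K)$. By Cauchy–Schwarz and (6),
$$\mathbb E[\bar A\mid\mathcal F]\le2C_0q\sum_Q\int_Qe^2\,d\nu\le4C_0K\,\mathrm{Err}.$$
Markov's inequality and a union bound over the $M$ tests finish the proof. ∎

### C.4 Large Excess Error Implies an Alarm

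Fix any $(r,\delta)$-tiling with $N$ tiles, and define
$$\psi=\epsilon T+\delta T+K^2Nr^d+(K^4NT/\epsilon)^{1/3},\qquad N'=KN+M/\epsilon.$$
Since $\epsilon T\ge(KT)^{3/5}$, we have $\epsilon^2T\ge K$ and $K^3T/\epsilon^2\le(\epsilon T)^3$. Hence
$$K\le\epsilon^2T\le\epsilon\psi,\qquad KN'r^d\le M\psi,\qquad K^3N'T/\epsilon\le M\psi^3.\tag{9}$$

**Lemma 11.** If $\epsilon<1$, then for every $t$,
$$\mathbb P(\text{no alarm up to round }t\mid\mathcal F)\le CM^3\psi/\Gamma(t).$$

*Proof.* Condition on $\mathcal F$, and restrict all sets and sums to rounds up to $t$. Write $\Gamma=\Gamma(t)=\lambda M^3\psi$. We may assume that $\lambda$ exceeds a large constant. We must show that some test has $Z_t>\zeta$ with probability at least $1-C/\lambda$.

Since $\psi\le\Gamma\le T$, we have $N\le T^2$. Thus $r\ge r^d\ge1/N\ge T^{-2}$, and $r\in\mathcal S$.

**Step 1: choosing $\Delta$ and $h$.** Let $h_0$ be the power of two in $(\Gamma/(4T),\Gamma/(2T)]$. Then $h_0\ge4\max\{\epsilon,\delta\}$. For powers of two $h_0\le h\le\Delta\le1$, let
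$$D(\Delta,h)=\{\gamma\le\Delta,\ h<|e|\le2h\}.$$
Choose $(\Delta,h)$ to maximize $h^2\nu(D(\Delta,h))/\Delta$. Call the maximum $S$ and the maximizing set $D$. Note that $q=\epsilon/\Delta$.

Suppose $u_s(x)>h_0$, and let $a$ attain the maximum in $u_s(x)$. Then $(s,x,a)\in D(2h',h')$ and $u_s(x)\le2h'$, for some power of two $h'\in[h_0,1/2]$. Therefore
$$\Gamma\le h_0T+\sum_{h'}2h'\,\nu\big(D(2h',h')\big)\le\Gamma/2+4JS,$$
which gives
$$S\ge\Gamma/(8J)\ge\lambda M^2\psi.\tag{10}$$

Next, split $\{\gamma\le\Delta\}$ into the parts where $|e|\le h_0$, where $h_0<|e|\le2\Delta$, and where $|e|>2\Delta$. On the last part, $e^2\le|e|\le2u$. This gives
$$\int_{\{\gamma\le\Delta\}}e^2\,d\nu\le h_0^2KT+4JS\Delta+2K\Gamma\le28KJS\le\kappa S.\tag{11}$$

**Step 2: choosing $n$.** Let $n$ be the largest power of two that is at most $\mathrm{vol}(D)/(144N')$. Then $n\le T$. Since $\nu(D)=S\Delta/h^2\ge S/\Delta$, (9) and (10) give
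$$n\ge\frac S{288C_0\Delta N'},\qquad\frac n{r^d}\ge\frac{\lambda\kappa}{288C_0\Delta}\ge2.\tag{12}$$
So $(\Delta,h,r,n)$ is a test. By (12), (9) and (10),
$$\frac{qKT}n\le\frac{C\epsilon KTN'}S\le\frac{C\epsilon^2M\psi^3}{K^2S}\le\frac{C\epsilon^2\psi^2}{K^2}.$$
Its threshold therefore satisfies
$$\zeta\le CM^2\epsilon\psi\le C\epsilon S/\lambda.\tag{13}$$

**Step 3: many chunks are biased.** Call a chunk *good* if it meets $D$, lies within one tile, and has volume at least $n/2$.

Fix a tile and an arm. There $f$ varies by at most $\delta\le h/4$, and $|e|\le2h$ on $D$. So the points of $D$ use at most 18 values of $v$.

Fix one such $v$. During the audit rounds of the tile, the index $\lfloor c_s(a,B,v)/n\rfloor$ runs monotonically through consecutive integers $j_1,\dots,j_2$. A chunk with index strictly between $j_1$ and $j_2$ lies within the tile and has volume at least $n-r^d\ge n/2$. The two end chunks have total volume at most $4n$.

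Thus the part of $D$ outside good chunks has volume at most $72KNn\le\mathrm{vol}(D)/2$. By (6), the number of good chunks is at least
$$\mathrm{vol}(D)/(4n)\ge36N'\ge36M/q.$$

Write $m_Q=\int_Qe\,d\nu$. On a good chunk, $f$ and $\hat f$ each vary by at most $h/4$, and $|e|>h$ somewhere. So $e$ has constant sign and $|e|\ge h/2$ throughout. Hence $|m_Q|\ge c_0hn/4$.

**Step 4: the mean is large.** We have $Z_t^0=(A-A')/2$, where
$$A=\frac1n\sum_Q\sigma_Qm_Q^2,\qquad A'=\frac1n\sum_Q\sigma_Q\sum_sm_{s,Q}^2.$$
By a Chernoff bound, at least a fraction $q/2$ of the good chunks is selected, except with probability $e^{-4M}\le1/T\le1/\lambda$. In that case,
$$A\ge\frac q2\cdot\frac{\mathrm{vol}(D)}{4n}\cdot\frac{c_0^2h^2n}{16}\ge c_1\epsilon S,\qquad\text{where }c_1=\frac{c_0^2}{128C_0}.$$
By Cauchy–Schwarz, (6), (11) and (12),
$$\mathbb E[A'\mid\mathcal F]\le\frac{qC_0r^d}n\,\kappa S\le\frac{C\epsilon S}\lambda.$$
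By Markov's inequality, with probability at least $1-C/\lambda$ we have both $A\ge c_1\epsilon S$ and $A'\le A/2$. Then $Z_t^0\ge A/4$.

**Step 5: the fluctuations are small.** Fix such a $\sigma$. By (7) and (6), the variance of $Z_t^1$ is at most
$$\frac\kappa{n^2}\sum_Q\sigma_Q\sum_s\nu_s(Q)(m_Q-m_{s,Q})^2\le4C_0\kappa(A+A')\le6C_0\kappa A.$$
So $Z_t^1\ge-A/8$ except with probability $C\kappa/A$. This is at most $C/\lambda$, by (13) and $\kappa\le\zeta$.

By (8), $\mathbb E[(Z_t^2)^2\mid\mathcal F]\le C_0\zeta^2$. So (13) gives $|Z_t^2|\le c_1\epsilon S/16$ except with probability $C/\lambda^2$.

On the intersection of these events, $Z_t\ge c_1\epsilon S/16$. By (13), this exceeds $\zeta$. ∎

### C.5 Summing over Epochs

There are at most $\log_2T+2$ epochs. Put $b=6C_0\kappa\mathcal E/T$. Lemma 10 and (5) give $P_{k+1}\le P_k/8+b/\epsilon_k^2$. By induction, $\epsilon_k^2P_k\le2^{-k}\epsilon_0^2+8b$. Since also $P_k\le1$,
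$$\Sigma:=T\sum_k\epsilon_kP_k\le T\sum_k\Big(4^{-k}\epsilon_0+\min\Big\{\epsilon_k,\frac{8b}{\epsilon_k}\Big\}\Big)\le C\big(R+\sqrt{\kappa T\mathcal E}\big).\tag{14}$$

In the $k$-th frozen run, the arm played in any round from $t_0$ on has expected forecast gap at most $\epsilon_k$. For learning rounds this is Lemma 8. For audit rounds it holds because the selections are independent of $(\mathcal F,X_t,i_t,a_t)$, and $q\Delta\le\epsilon_k$. Gaps are nonnegative, so the true run has total expected forecast gap at most $\Sigma$.

Let $\Gamma_k$ be the value of $\Gamma$ at the last round of the true epoch $k$. The function $u_t$ is determined before round $t$ and its coin, so $\mathbb E\sum_{t=1}^Tu_t(X_t)=2\sum_k\mathbb E\Gamma_k$. By Lemma 8,
$$\mathrm{Reg}\le2\Sigma+4\sum_k\mathbb E\Gamma_k.$$

We bound $\mathbb E\Gamma_k$ in two ways. First, Lemma 8 and (5) give $\mathbb E\Gamma_k\le P_k\epsilon_kT+K\mathcal E/(4\epsilon_k)$. Hence
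$$\mathrm{Reg}\le6\Sigma+2KT\mathcal E/R.\tag{15}$$

Second, let $\epsilon_k<1$ and put $H=CM^3\psi\ge1$. Round $t$ belongs to the true epoch only if no alarm came before it. The increments of $\Gamma$ are at most 1, so $\min\{1,H/\Gamma(t-1)\}\le3H/(1+\Gamma(t))$. Lemma 11 now gives
$$\mathbb E[\Gamma_k\mid\mathcal F]\le3H\sum_t\frac{\Gamma(t)-\Gamma(t-1)}{1+\Gamma(t)}\le3H\log(1+T).$$
If $\epsilon_k\ge1$, the same bound holds because $\Gamma_k\le T\le\psi$.

Since $\epsilon_k\ge R/T$, the infimum of $\psi$ over tilings is at most $\epsilon_kT+\Psi_R$. Summing over $k$,
$$\mathrm{Reg}\le CM^3\log T\,\big(\Sigma+\Psi_R\log T\big).\tag{16}$$
Combining (14)–(16) with $M\le C\log^4T$ proves the theorem. ∎

## D Proofs of the Corollaries

**Corollary 4.** Let $\delta=T^{-\frac1{2+d}}+\min\{(L/T)^{1/2},(V_1/T)^{1/3}\}$. If $\delta>1$, the claim is trivial. Otherwise $L_\delta\le3\delta^2T$ and $1/R\le1/R_*\le\delta^{1+d}$. So (4) gives $\Psi_R\lesssim\delta T$. Also $R\lesssim R_*$, because $R_*\ge T^{2/3}$. Now apply Theorem 3. ∎

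**Corollary 5.** A codeword specifies the following.

1. The index $j$ of a model, at cost $O(\log(2j))$ nats.
2. An element $f_0'\in\mathcal L$ of a $T^{-1/(2+d)}$-cover of $\mathcal L$, at cost $O(T^{d/(2+d)})$ (Kolmogorov and Tikhomirov, 1959).
3. A power of two $\delta\in[1/T,1]$ and a partition of the rounds into $m$ intervals, at cost $O(m\log T)$.
4. For each interval, an element $\phi'$ of a $\delta$-cover of the model, at total cost $O(m\delta^{-d'}\log T)$.

The codeword predicts $\phi'f_0'$ on each interval.

Cut time either at the shifts, or whenever the cumulative $L^2$ variation crosses a multiple of $\delta$. This gives $m\le1+\min\{L,V_2/\delta\}$ intervals. On an interval starting at $s$, every $f_t$ is within $\delta$ of $f_s$ in $L^2$. By non-expansiveness, $f_s=\phi_sf_0$ is within $\delta+T^{-1/(2+d)}$ of a suitable $\phi'f_0'$ in the sup norm. Hence
$$\mathcal C\lesssim T^{\frac d{2+d}}+T\delta^2+\big(1+\min\{L,V_2/\delta\}\big)\delta^{-d'}.$$

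Take $\delta\asymp T^{-\frac1{2+d}}+\min\{(L/T)^{\frac1{2+d'}},(V_2/T)^{\frac1{3+d'}}\}$. Since $d'\le d$, this gives $\mathcal C\lesssim T\delta^2$. Since $L\le T$ and $V_1\le V_2\le T$, the other terms of Corollary 4 are also $\lesssim\delta T$. ∎

**Corollary 6.** For the upper bound, take $R=\max\{A_*,(KT)^{3/5}\}$ in Theorem 3. Then $\Psi_{R,L}\le A_*$, and $R\lesssim A_*$ because $A_*\ge T^{3/5}$.

For the converse, let $R=\alpha(A+\sqrt{2T\log T})$, and let $C\ge1$ be the constant of Theorem 1. If $CR>A_*$, we are done. Otherwise $\Psi_{R,L}\ge A_*$, so Theorem 1 applies with $G=A_*$.

Use the code with weight $1/2$ on $E_0$ and the rest uniform on $\mathcal P$. The assumed policy has regret at most $R$ in $E_0$. Therefore
$$cA_*\le\alpha\big(C'\sqrt{RA_*+T\log T}+A\big)\le C''\alpha\sqrt{RA_*},$$
where we used $\max\{A,\sqrt{T\log T}\}\le R\le A_*$. So $R\ge c'A_*/\alpha^2$, which is the claim. ∎

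## E Proofs of the Lower Bounds (Theorems 1 and 7)

### E.1 From a Hard Prior to a Small Hard Family

All constructions have uniform contexts, and arm 1 always pays $1/2$. Fix $\Delta\le1/16$, a partition of $\{1,\dots,T\}\times\mathcal X$ into $N$ tiles, and a function $b:\mathcal X\to[0,1]$. A vector $\theta\in\mathbb Z^N$ defines an environment in which arm 2 is Bernoulli with mean
$$\tfrac12-\Delta+2\Delta\,\theta_j\,b(x)\quad\text{on tile }j.$$
We always have $\theta_j\le1$ and $\Delta|\theta_j|\le1/16$. The environment $E_0$ is given by $\theta=0$.

Generate a pull of arm 2 as follows. Draw a *bit* with mean $\frac12-\Delta+2\Delta\theta_j\in[\frac5{16},\frac9{16}]$. Pay this bit with probability $b(X_t)$, and otherwise pay an independent Bernoulli$(\frac12-\Delta)$.

Let $\tau=\lceil10R/\Delta\rceil$, so that $\Delta\tau\le11R$. Let $F$ be the event that arm 2 is pulled at most $\tau$ times. The *stopped interaction* consists of all contexts, bits and auxiliary randomness until the policy requests pull $\tau+1$ or the game ends. It determines $F$.

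The likelihood ratio of the stopped interaction, under $\theta$ against $0$, is a function $\ell_\theta(w)$ of the list $w$ of (tile, bit) pairs. This function does not depend on the policy. There are at most $(2N+1)^\tau$ such lists.

The *gain* of $\theta$ is $\Delta$ times the expected number of rounds with $\theta_jb(X_t)=1$, where $j$ is the tile of $(t,X_t)$. In those rounds, arm 2 is better by $\Delta$.

**Lemma 12.** Let $\Pi_0$ and $\Pi_1$ be priors, with $\Pi_0$ supported on $\{\theta\le0\}$. Let $\mathcal G$ be a set of vectors with gain at least $G'\ge50R$, and suppose $\Pi_1(\mathcal G)\ge0.9$. Suppose that for every policy:

- (a) the stopped interactions under $\Pi_0$ and $\Pi_1$ are within $0.1$ in total variation;
- (b) $\mathbb E_{\theta\sim\Pi_1}\mathbb E_0[\ell_\theta^2]\le e^\beta$.

Then there is $\Theta\subseteq\mathcal G$ with $\log|\Theta|\le2\beta+O(\log(T\log(2N+1)))$ such that every policy with regret at most $R$ on the support of $\Pi_0$ has regret at least $G'/10$ at some $\theta\in\Theta$.

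*Proof.* Note that $\tau\le T$, since $\Delta\tau\le G'\le\Delta T$. Let $H=10e^\beta$ and $\tilde\ell_\theta=\mathbf 1\{\theta\in\mathcal G\}\min\{\ell_\theta,H\}$. For every policy, (b) gives
$$\mathbb E_{\Pi_1}\mathbb E_0[\ell_\theta-\tilde\ell_\theta]\le0.1+e^\beta/H=0.2.$$

Draw $k=\lceil100H^2\tau\log(2N+1)\rceil$ independent vectors $\theta^1,\dots,\theta^k$ from $\Pi_1$. By Hoeffding's inequality and a union bound over lists, some draw satisfies
$$\frac1k\sum_{i=1}^k\tilde\ell_{\theta^i}(w)\ge\mathbb E_{\Pi_1}\tilde\ell_\theta(w)-0.1\qquad\text{for all }w.$$
Let $\Theta$ consist of the vectors of this draw that lie in $\mathcal G$. This set does not depend on the policy.

Now fix a policy as in the statement. When $\theta\le0$, each pull of arm 2 costs at least $\Delta$. Markov's inequality gives $\mathbb P_{\Pi_0}(F)\ge0.9$, so $\mathbb P_{\Pi_1}(F)\ge0.8$ by (a). Integrating the last display over $F$ under $\mathbb P_0$ shows that some $\theta\in\Theta$ has $\mathbb P_\theta(F)\ge0.8-0.2-0.1=0.5$.

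For this $\theta$, the number of rounds with $\theta_jb(X_t)=1$ is a sum of independent indicators, with mean at least $G'/\Delta\ge800$. By Chebyshev's inequality, it is at least $G'/(2\Delta)$ with probability at least $0.9$. If $F$ also holds, the regret is at least $G'/2-11R\ge G'/4$. Both hold with probability at least $0.4$. ∎

### E.2 The Grid Construction

Fix an integer $m\ge1$ and a power of two $r\le2^{-m-3}/10$. Split time into $L$ intervals of length at most $2T/L$, and take their products with the bins of $\mathcal T_r$. There are $N=Lr^{-d}$ tiles, and each receives at most $n=2T/N$ contexts in expectation. Set
$$\Delta=\frac r{16m},\qquad b(x)=\min\Big\{1,\ \frac4r\,\mathrm{dist}_\infty(x,\partial B)\Big\}\quad\text{for }x\in B.$$
If all $|\theta_j|\le m$, the environment is Lipschitz and has at most $L$ shifts.

Under both priors, the $\theta_j$ are independent. Each is distributed as $\mathrm{Binomial}(m+1,\frac12)-m$, conditioned to be even under $\Pi_0$ and odd under $\Pi_1$. Then $\theta_j\le0$ under $\Pi_0$, and $\theta_j=1$ with probability $2^{-m}$ under $\Pi_1$. The first $m$ moments of the two laws agree, since a finite difference of order $m+1$ annihilates polynomials of degree at most $m$.

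The set $\{b=1\}$ fills a fraction $2^{-d}$ of each bin. So under $\Pi_1$, the gain has mean $2^{-m-d}\Delta T$ and is a sum of independent terms in $[0,2^{-d}\Delta n]$. By Chebyshev's inequality, it is at least
$$G'=2^{-m-d-1}\Delta T$$
except with probability $2^{m+3}/N\le0.1$. Let $\mathcal G$ be this event.

The $\chi^2$ divergence of a bit from its law under $\theta=0$ is
$$\frac{4\Delta^2\theta_j^2}{1/4-\Delta^2}\le17\Delta^2\theta_j^2.\tag{17}$$
Applying this successively to at most $\tau$ pulls gives (b) with $\beta=17m^2\Delta^2\tau\le187m^2\Delta R$.

In both applications below, $\Delta\asymp G/T$. Hence $G'\asymp G$ and $\beta=O(RG/T)$, and $G'\ge50R$ when $C$ is large. Only condition (a) remains to be checked.

### E.3 Proof of Theorem 1

**Case 1: $G\le(LT^{2+d}/R)^{1/(3+d)}$.** Use the grid construction with $m=1$. Let $r$ be the largest power of two that is at most $c_2G/T$, for a small absolute constant $c_2$. Here $\Pi_0$ is the point mass at $0$, and $\Pi_1$ is uniform on $\{\pm1\}^N$.

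Work under the mixture $\Pi_1$. Let $\bar\theta_{j,t}$ be the posterior mean of $\theta_j$ given the stopped interaction up to round $t$. This is a martingale started at zero. The posterior is a product measure, so $\bar\theta_{j,t}$ moves only when arm 2 is pulled in tile $j$. By Bayes' rule, it then moves by at most $2\Delta/(5/16)\le7\Delta$. Orthogonality of the increments gives
$$\sum_j\mathbb E\,\bar\theta_{j,T}^2\le49\Delta^2\tau.$$

Given the past, a bit drawn in tile $j$ at round $t$ has mean $\frac12-\Delta+2\Delta\bar\theta_{j,t-1}$. The context $X_t$ is independent of the past, and $\mathbb E\,\bar\theta_{j,t}^2$ is nondecreasing in $t$. The chain rule and (17) therefore give
$$\mathrm{KL}(\mathbb P_{\Pi_1}\|\mathbb P_0)\le17\Delta^2\sum_t\sum_j\mathbb P\big((t,X_t)\in\text{tile }j\big)\,\mathbb E\,\bar\theta_{j,t-1}^2\le833\,\Delta^4n\tau.$$
The right side is $O(r^{3+d}RT/L)=O(c_2^{3+d})$. For small $c_2$, Pinsker's inequality gives (a), and Lemma 12 applies.

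**Case 2: $G\le L$.** Let each round be a tile, with $b\equiv1$ and $\Delta=1/16$. Let $\Pi_0$ be the point mass at $0$. Under $\Pi_1$, the $\theta_t$ are independent, equal to each of $\pm1$ with probability $G/(16T)$, and zero otherwise.

Each tile is pulled at most once and $\mathbb E\theta_t=0$. So the two stopped interactions have the same law, and (a) holds.

For a list $w$ with distinct tiles, $\ell_\theta(w)$ is a product of at most $\tau$ independent factors $1+\rho_t\theta_t$ with $|\rho_t|\le1$. So (b) holds with $\beta=\tau G/T=O(RG/T)$.

Let $\mathcal G$ be the set of vectors with at most $G/2$ nonzero entries and at least $G/32$ entries equal to 1. These have at most $L$ shifts and gain at least $G/512$. For large $C$, Chebyshev's inequality gives $\Pi_1(\mathcal G)\ge0.9$, and $G/512\ge50R$. Lemma 12 applies. ∎

### E.4 Proof of Theorem 7

Use the grid construction with $m=\lceil(2+d)/\eta\rceil$. Let $r$ be the largest power of two that is at most $G/T=T^{-\eta}(L/T)^{1/(2+d)}$. For large $T$, this $r$ is small enough for the construction, and
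$$N\le2^dT^{1+d},\qquad nr^2\le2T^{-3\eta}\le T^{-2\eta}.$$
On the support of $\Pi_0$, arm 1 is best at all times and contexts.

To check (a), reveal all the contexts and one bit for every round. The interaction is a randomized function of these. Given the contexts, different tiles are independent under both priors.

Consider a tile that receives $k$ contexts, and write its bits as signs $z_1,\dots,z_k$. Their density against the uniform law is $\mathbb E\prod_i(1+\rho z_i)$, where $\rho=4\Delta\theta_j-2\Delta$ satisfies $|\rho|\le r$. The first $m$ moments of $\rho$ agree under the two priors. By Parseval's identity and Cauchy–Schwarz, the total variation distance for this tile is at most
$$\Big(\sum_{i>m}\binom ki r^{2i}\Big)^{1/2}.$$

The count $k$ is binomial with mean at most $n$, so $\mathbb E\binom ki\le n^i/i!$. By Jensen's inequality and subadditivity over tiles, the total variation distance is at most
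$$N(nr^2)^{(m+1)/2}\le2^dT^{1+d-\eta(m+1)}\le2^d/T\le0.1.$$
This is (a), and Lemma 12 completes the proof. ∎
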